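\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7truecm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Optimal tail exponents for the travel cost]
{Optimal tail exponents for the simple random walk in nonnegative random potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

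\begin{abstract}
Let $a(0,x)$ be the travel cost of the simple random walk in an i.i.d.\ potential $\omega$ on $\Z^d$, $d\ge2$, with values in $[0,\infty)$. For integrable nonconstant potentials we prove that the bound
$\P(a(0,x)-\E[a(0,x)]\ge t|x|^{1/2})\le Ce^{-ct^\beta}$
holds uniformly in $x$ and $t$ if and only if $\beta\le2d$ and $\E[\exp\{\gamma\omega(0)^\beta\}]<\infty$ for some $\gamma>0$. For deviations below the Lyapunov exponent we prove a Gaussian bound with a logarithmic gain, assuming only that the potential does not vanish identically. The potential need not be bounded away from zero, even in the plane. This settles two problems posed by Kubota.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Fix $d\ge2$. Under $P^x$, with expectation $E^x$, let $(S_k)_{k\ge0}$ be the simple random walk on $\Z^d$ started at $x$, and let $H(y)$ be its hitting time of $y$. The potential $\omega=(\omega(z))_{z\in\Z^d}$ is an i.i.d.\ family with values in $[0,\infty)$, with law $\P$ and expectation $\E$. Our only standing assumption is $\P(\omega(0)>0)>0$. The travel cost is $a(x,y):=-\log e(x,y)$, where
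\[
 e(x,y):=E^x\Bigl[\exp\Bigl\{-\sum_{k=0}^{H(y)-1}\omega(S_k)\Bigr\}\mathbf 1_{\{H(y)<\infty\}}\Bigr].
\]
It satisfies the triangle inequality. Its first order behavior is given by \cite[Proposition~4]{Zer} and \cite[Theorem~1.1]{Mou}.

\begin{thm}[Zerner, Mourrat]\label{thm:lln}
There is a norm $\alpha$ on $\R^d$, the Lyapunov exponent, such that $a(0,kx)/k\to\alpha(x)$ in probability for every $x\in\Z^d$. If $\E[\omega(0)]<\infty$, then $\E[a(0,x)]\ge\alpha(x)$.
\end{thm}

\subsection{Main results}
Write $|\cdot|$ for the $\ell^\infty$-norm. For $\beta>0$ consider the condition
\begin{enumerate}
\item[$(\mathrm E_\beta)$] $\E[\exp\{\gamma\omega(0)^\beta\}]<\infty$ for some $\gamma>0$.
\end{enumerate}
Kubota \cite{Kub} proved that for large $x$ the variable $(a(0,x)-\E[a(0,x)])/|x|^{1/2}$ has upper tail at most $Ce^{-ct}$ under $(\mathrm E_1)$, and lower tail at most $e^{-ct^2}$ under a second moment. For $d=2$ both results require the potential to be bounded away from zero. He asked for a Gaussian bound on the upper tail, and for the lower tail bound without the extra hypothesis in the plane.

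Our first theorem determines exactly which powers of $t$ are possible in the upper tail.

\begin{thm}\label{thm:upper}
Suppose that $\omega(0)$ is integrable and not almost surely constant, and let $\beta>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are constants $0<c,C<\infty$ such that for all large $x\in\Z^d$ and all $t\ge0$,
\begin{equation}\label{eq:upper}
 \P\bigl(a(0,x)-\E[a(0,x)]\ge t|x|^{1/2}\bigr)\le Ce^{-ct^\beta}.
\end{equation}
\item[(ii)] $\beta\le2d$ and $(\mathrm E_\beta)$ holds.
\end{enumerate}
Under (ii), the bound holds for all $x\ne0$, and also with $\alpha(x)$ in place of $\E[a(0,x)]$.
\end{thm}

Thus Gaussian concentration for all $t$ is equivalent to $(\mathrm E_2)$. It is not the best possible behavior: for bounded potentials, for example, the upper tail is at most $Ce^{-ct^{2d}}$. For the next two results put
\[
 \Psi(r,s):=\frac{s^2}{r}\log\Bigl(2+\frac rs\Bigr),\qquad
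 \sigma(r):=\Bigl(\frac{r+9}{\log(r+9)}\Bigr)^{1/2}.
\]

\begin{thm}\label{thm:lower}
Without any moment assumption, there are constants $0<c,C<\infty$ such that for all $x\in\Z^d\setminus\{0\}$ and $s>0$,
\begin{equation}\label{eq:lower}
 \P\bigl(a(0,x)\le\alpha(x)-s\bigr)\le Ce^{-c\Psi(|x|,s)}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $\E[\omega(0)]<\infty$, then $\alpha(x)$ may be replaced by $\E[a(0,x)]$.
\item If $\E[\omega(0)^2]<\infty$, then $\P(a(0,x)-\E[a(0,x)]\le-t|x|^{1/2})\le e^{-ct^2}$ for all $x\neq0$ and $t\ge0$.
\item If $\omega(0)$ is not almost surely constant and $\beta>2$, then no bound of the form $\P(a(0,x)\le\alpha(x)-t|x|^{1/2})\le Ce^{-ct^\beta}$ holds for all large $x$ and all $t\ge0$.
\end{enumerate}
\end{thm}

For $s\le|x|^{1-\epsilon}$, with $\epsilon>0$ fixed, \eqref{eq:lower} is a Gaussian bound on the subdiffusive scale $(|x|/\log|x|)^{1/2}$. The last theorem gives the same gain for the upper tail, and sharpens Theorem~\ref{thm:upper} for deviations of at most linear size. For $\beta\ge1$ let
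\[
 v_\beta(r):=\begin{cases}1,&\beta<d,\\ (\log(2+r))^{d-1},&\beta=d,\\ r^{\beta-d},&\beta>d.\end{cases}
\]

\begin{thm}\label{thm:fine}
The following hold for $x\in\Z^d\setminus\{0\}$, with constants independent of $x$ and $s$.
\begin{enumerate}
\item If $q\ge1$ and $\E[\omega(0)^q]<\infty$, then $\E[|a(0,x)-\alpha(x)|^q]\le C\sigma(|x|)^q$.
\item If $(\mathrm E_1)$ holds, then $\P(a(0,x)\ge\alpha(x)+s)\le Ce^{-c\Psi(|x|,s)}$ for $0<s\le|x|$.
\item If $\beta\ge1$ and $(\mathrm E_\beta)$ holds, then for $0<s\le|x|$,
\[
 \P\bigl(a(0,x)\ge\alpha(x)+s\bigr)\le C\exp\Bigl\{-c\min\Bigl(\frac{s^{2d}}{|x|^d},\frac{s^\beta}{v_\beta(s)}\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{thm}

By (2), the assumption $(\mathrm E_1)$ of \cite{Kub} already gives a Gaussian upper tail for $t\le|x|^{1/2}$. The moment condition in (1) is necessary, because $a(0,x)\ge\omega(0)$. Our optimality claims concern the assumptions and the powers of $t$ at the normalization $|x|^{1/2}$. We do not claim that $\sigma(|x|)$ is the true order of the fluctuations.

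\subsection{Earlier literature}
Sznitman \cite{Szn} obtained exponential concentration for Brownian motion in a Poissonian potential. On the lattice, Ioffe--Velenik \cite{IV} and Sodin \cite{Sod} proved Gaussian concentration on the scale $|x|^{1/2}$ for potentials bounded away from zero and infinity. Sodin also bounded the variance of the logarithm of the Green function by $C|x|/\log|x|$ for two-valued potentials.

Much more is known in first passage percolation. The variance bound $C|x|/\log|x|$ is due to Benjamini--Kalai--Schramm \cite{BKS}. Bena\"im--Rossignol \cite{BR} and Damron--Hanson--Sosoe \cite{DHS1,DHS2} extended it to general weights and to exponential concentration. For directed polymers, Alexander--Zygouras \cite{AZ} combined such concentration with coarse graining to bound the nonrandom fluctuations. Large deviations have speed $|x|$ downwards and, for bounded weights, speed $|x|^d$ upwards \cite{Kes}. For Weibull tails with $\beta\le d$, the speeds $|x|^\beta/v_\beta(|x|)$ were identified by Cosco--Nakajima \cite{CN}. The work closest to our upper tail bound is that of Lam--Nakajima \cite{LN}. For bounded weights, and partly under unproved hypotheses, they found the moderate deviation exponents $d/(1-\chi)$ and $1/(1-\chi)$, where $\chi$ is the fluctuation exponent, up to factors $|x|^{o(1)}$ in the speed. Our powers $2d$ and $2$ are these expressions at $\chi=1/2$. Theorem~\ref{thm:upper} requires an estimate with no such loss, uniformly in the direction and without information on the curvature of $\alpha$.

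For rotationally invariant continuum models, power improvements of the variance bound appear in Basu--Sidoravicius--Sly \cite{BSS} and Armstrong--Bou-Rabee \cite{AB}. Our Section~\ref{sec:dev} has the same architecture as the induction in \cite{AB}: an exponential moment about the limiting norm, dyadic chaining, and separate improvements of the random and nonrandom parts. Since isotropy is unavailable, we use convex cells adapted to $\alpha$, together with the convex hull approximation of Alexander \cite{Ale} (see also Tessera \cite{Tes}).

We borrow several other devices. Moving the endpoints to open shells goes back to Cox--Durrett \cite{CD} and Kesten \cite{Kes}, and was used for this model in \cite{Mou}. The averaging over translations is from \cite{BKS}, and the binary encoding of the weights is from \cite{DHS1}. Sums of local detour costs are controlled by greedy lattice animals \cite{CGGK}, as in Can--Nguyen \cite{CanN}.

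\subsection{Organization of the paper}
Section~\ref{sec:reg} introduces a regularized cost $T$, which has exponential tails for every law of the potential. In Section~\ref{sec:tight} we show that its fluctuations are tight on the scale $\sigma$. There we route paths around a site instead of using the rank-one perturbation bound of \cite{Zer}; this removes both the moment condition and the extra planar hypothesis. Section~\ref{sec:dev} upgrades tightness to tail bounds about $\alpha$. Section~\ref{sec:up} treats the upper tail by averaging over a random route from $0$ to $x$. The logarithm in $\Psi$ is essential there, because it pays for a union bound that confines the walk. Section~\ref{sec:low} completes the proof of Theorem~\ref{thm:lower}.

Constants $0<c,C<\infty$ may change from line to line. They depend only on $d$, the law of $\omega(0)$ and the exponents $\beta,\gamma,q$, unless indicated otherwise. We put $B(z,r):=\{y\in\Z^d:|y-z|\le r\}$, and $\fl u$ is the coordinatewise integer part of $u\in\R^d$. Paths and connectedness refer to nearest neighbors. Two sites are $*$-adjacent if $|u-v|=1$.

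\section{A regularized travel cost}\label{sec:reg}

\subsection{Elementary estimates}
The function $\sigma\ge1$ is increasing, and
\begin{equation}\label{eq:sigma}
 c(r'/r)^{1/4}\le\sigma(r')/\sigma(r)\le(r'/r)^{1/2},\qquad1\le r\le r'.
\end{equation}
We use the Orlicz norm $\|X\|_\psi:=\inf\{b>0:\E[e^{|X|/b}]\le2\}$. Up to constants, $\|X\|_\psi\le b$ is equivalent to $\P(|X|\ge bt)\le Ce^{-ct}$ for all $t\ge0$. Also $\|X-\E X\|_\psi\le C\|X\|_\psi$ and $\|\max_{i\le k}|X_i|\|_\psi\le C\log(2k)\max_i\|X_i\|_\psi$.

Finner's generalized H\"older inequality \cite{Fin} reads as follows. Let finitely many $f_i\ge0$ be functions of a family of independent variables, and let $\mu_i\ge0$. Suppose that, for each variable, the sum of $\mu_i$ over those $f_i$ that depend on it is at most $\Delta$. Then
\begin{equation}\label{eq:finner}
 \E\Bigl[\prod_if_i^{\mu_i/\Delta}\Bigr]\le\prod_i\E[f_i]^{\mu_i/\Delta}.
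\end{equation}
In particular, for variables $X_i$ with this dependence structure and $\|X_i\|_\psi\le b$,
\begin{equation}\label{eq:finner2}
 \E\Bigl[\exp\Bigl\{\frac1{\Delta b}\sum_i\mu_iX_i\Bigr\}\Bigr]\le2^{\sum_i\mu_i/\Delta}.
\end{equation}

Let $\tau_V$ be the exit time of the walk from $V\subset\Z^d$. Define $e_V$ and $a_V=-\log e_V$ by replacing $\{H(y)<\infty\}$ with $\{H(y)<\tau_V\}$. The cost $a_V\ge a$ depends only on $\omega|_V$ and satisfies the triangle inequality. For a self-avoiding path $\pi\subset V$ from $u$ to $v$,
\begin{equation}\label{eq:path}
 a_V(u,v)\le\sum_{z\in\pi}(\omega(z)+\log(2d)).
\end{equation}
Put $\theta:=\E[e^{-\omega(0)}]<1$ and $\esc(u,r):=E^u[\exp\{-\sum_{k<\tau_{B(u,r)}}\omega(S_k)\}]$. The walk visits at least $r$ sites before leaving $B(u,r)$, so
\begin{equation}\label{eq:esc}
 e(u,v)\le e_{B(u,r)}(u,v)+\esc(u,r),\qquad\E[\esc(u,r)]\le\theta^r.
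\end{equation}

\begin{lem}\label{lem:psi}
Let $r,C_0\ge1$. Suppose that $\P(X>C_0\sigma(L)(r/L+t))\le C_0e^{-t}$ for all integers $L\ge1$ and all $t\ge0$. Then $\P(X\ge s)\le C_0e^{-c\Psi(r,s)}$ for $0<s\le C_0r$, where $c$ depends only on $C_0$.
\end{lem}
\begin{proof}
Let $u:=2+r/s$, $L:=\lceil C'u^2/\log u\rceil$ and $t:=r/L$. Since $L/\sigma(L)\ge c\sqrt{C'}\,u$, we have $2C_0\sigma(L)r/L<s$ if $C'$ is large. Since $u\le(2C_0+1)r/s$, we have $t\ge c\Psi(r,s)$.
\end{proof}

\subsection{Open shells}
Call $z$ open if $\omega(z)\le K$, and closed otherwise. A closed cluster is a $*$-component of the closed sites. For a finite nonempty $*$-connected set $\Gamma$, let $\Lambda(\Gamma)$ be the $*$-component containing $\Gamma$ in the union of $\Gamma$ and the closed sites. We fix $K$ so large that
\begin{equation}\label{eq:peierls}
 \P(\#\Lambda(\Gamma)\ge k)\le e^{-k},\qquad k\ge2\#\Gamma.
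\end{equation}
This is possible because the event yields a $*$-connected set of $k$ sites containing $\Gamma$, at least half of them closed, and there are at most $C(d)^k$ candidates for this set.

Let $\Lambda$ be finite and $*$-connected. Its hull $\widehat\Lambda$ consists of the sites from which every infinite self-avoiding path meets $\Lambda$. Let $\partial\Lambda$ be the set of sites outside $\widehat\Lambda$ that are $*$-adjacent to $\Lambda$. By a theorem of Kesten \cite{Kes}, reproved in \cite[Theorem~4]{Tim}, \emph{the set $\partial\Lambda$ is connected}. A site outside $\widehat\Lambda$ that is $*$-adjacent to a site of $\widehat\Lambda$ lies in $\partial\Lambda$, since a shortest path between the two must meet $\Lambda$. It follows that
\begin{equation}\label{eq:diam}
 \operatorname{diam}(\widehat\Lambda\cup\partial\Lambda)\le\#\partial\Lambda\le3^d\#\Lambda.
\end{equation}
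If $\Lambda$ is a closed cluster or a set $\Lambda(\Gamma)$, then all sites of $\partial\Lambda$ are open.

Call a site free if it lies in the hull of no closed cluster. Free sites are open, and an open neighbor of a free site is free. By \eqref{eq:peierls} and \eqref{eq:diam}, the probability that $x$ lies in the hull of a closed cluster with at least $k$ sites is at most $Ce^{-ck}$. So, if $x$ is not free, it almost surely lies in a maximal such hull $\cH_x=\widehat\Lambda$, and we put $\cS_x:=\partial\Lambda$. All sites of $\cS_x$ are free. Otherwise the open connected set $\cS_x$ would lie in another hull, which would strictly contain $\cH_x$. Hence $\cH_x$ is the $*$-component of $x$ among the sites that are not free. If $x$ is free, put $\cH_x:=\emptyset$ and $\cS_x:=\{x\}$.

Let $x^*$ be the lexicographically first site of $\cS_x$, and let $\rho_x:=\#\cS_x$. Then $|x-x^*|\le\rho_x$ and $\|\rho_x\|_\psi\le C$. If two potentials agree on $B(x,r)$ and both have $\rho_x\le r$, then they give the same $\cH_x$ and $x^*$. Define
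\[
 T(x,y):=a(x^*,y^*),\qquad h(y):=\E[T(0,y)].
\]
The cost $T$ is stationary and satisfies the triangle inequality.

\begin{lem}\label{lem:T}
\begin{enumerate}
\item There is $C_1$ such that $\P(T(x,y)\ge r)\le Ce^{-cr}$ for $r\ge C_1|x-y|$.
\item $a(x,y)\ge T(x,y)-C(\rho_x+\rho_y)$.
\item $\alpha(y)\le h(y)\le C|y|$.
\item If $q\ge1$ and $\E[\omega(0)^q]<\infty$, then $\E[|a(0,x)-T(0,x)|^q]\le C$. If $\beta\le1$ and $(\mathrm E_\beta)$ holds, then $\E[\exp\{c|a(0,x)-T(0,x)|^\beta\}]\le C$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Follow a fixed shortest path $\pi$ from a free site $u$ to a free site $v$. When it is about to enter a closed cluster $\Lambda$, the current site is free and so belongs to $\partial\Lambda$. The site after the last visit of $\pi$ to $\Lambda$ is joined to $v$ off $\Lambda$, so it belongs to $\partial\Lambda$ as well. Move to it within $\partial\Lambda$ and continue. This produces an open path, and \eqref{eq:path} gives $a(u,v)\le C\#\Lambda(\pi)$. Now use \eqref{eq:peierls}, a union bound over $u\in B(x,cr)$ and $v\in B(y,cr)$, and the tails of $\rho_x,\rho_y$.

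(2) If $y\in\cH_x$, then $T(x,y)=0$. Otherwise every path from $x$ to $y$ meets $\cS_x$. The cost between any two sites of $\cS_x$ is at most $C\rho_x$, so
\[
 e(x,y)\le\max_{u\in\cS_x}e(u,y)\le e^{C\rho_x}e(x^*,y).
\]
Every path from the free site $x^*$ to $y$ meets $\cS_y$. Hence $e(x^*,y)\le\sum_{v\in\cS_y}e(x^*,v)\le e^{C\rho_y}e(x^*,y^*)$.

(3) We have
\begin{equation}\label{eq:aT}
 -C(\rho_0+\rho_x)\le a(0,x)-T(0,x)\le a(0,0^*)+a(x^*,x).
\end{equation}
So these differences are tight, and $T(0,ky)/k\to\alpha(y)$ in probability. Fatou's lemma and $h(ky)\le kh(y)$ give $\alpha\le h$. The upper bound follows from (1).

(4) Condition on the set of open sites. This determines $0^*,x^*,\rho_0,\rho_x$, and the potentials remain independent, each with one of at most two laws. By \eqref{eq:path}, $a(0,0^*)$ is bounded by a sum of at most $C\rho_0$ terms $\omega(z)+\log(2d)$. Its conditional $L^q$-norm is thus at most $C\rho_0$. For $\beta\le1$, subadditivity of $t\mapsto t^\beta$ bounds the conditional expectation of $\exp\{\epsilon a(0,0^*)^\beta\}$ by $e^{C\epsilon\rho_0}$ for $\epsilon\le\gamma$. This is integrable for small $\epsilon$. The same applies to $a(x^*,x)$, and \eqref{eq:aT} finishes the proof.
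\end{proof}

\section{Tightness on the subdiffusive scale}\label{sec:tight}

The goal of this section is the following statement, which needs no moment assumption.

\begin{prop}\label{prop:tight}
The variables $T(0,x)$, $x\ne0$, centered at a median and divided by $\sigma(|x|)$, form a tight family.
\end{prop}

\subsection{A partition function with free endpoints}
Let $n:=|x|\ge1$. A path $\pi=(\pi_0,\dots,\pi_k)$, $k\ge0$, has weight $w(\pi):=(2d)^{-k}\exp\{-\sum_{j=0}^k\omega(\pi_j)\}$, and $\#\pi$ denotes the number of distinct sites on it. Fix $\epsilon_0>0$ with $e^{\epsilon_0}\theta<1$, and set
\[
 g_\epsilon(u,v):=\sum_{\pi:u\to v}w(\pi)e^{\epsilon\#\pi},\qquad G(u):=\sum_vg_{\epsilon_0}(u,v).
\]
Then $g_0(u,v)=e(u,v)g_0(v,v)$ and $e^{-\omega(v)}\le g_0(v,v)\le G(v)$. A walk that has visited only $r$ sites has not left the box of radius $r$, so
\[
 \E[G(u)]\le\sum_{r\ge1}(e^{\epsilon_0}\theta)^rE^0[\tau_{B(0,r)}]<\infty.
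\]
With $\varphi(u):=e^{-\kappa|u|}$ and a large constant $\kappa>d\epsilon_0$, define
\[
 Z:=\sum_{u,v}\varphi(u)g_0(u,v)\varphi(v-x),\qquad F:=-\log Z.
\]
The term $(u,v)=(0^*,x^*)$ gives $F\le T(0,x)+K+\kappa(\rho_0+\rho_x)$. Together with $\E[Z]\le C$, this shows $\|F\|_{L^2}\le Cn$. In the other direction, Lemma~\ref{lem:T}(2) and the triangle inequality give
\[
 e^{T(0,x)-F}\le\Bigl(\sum_u\varphi(u)e^{T(0,u)+C\rho_u}\Bigr)\Bigl(\sum_v\varphi(v-x)G(v)e^{T(v,x)+C\rho_v}\Bigr).
\]
The law of each factor does not depend on $x$. By Lemma~\ref{lem:T}(1) and the Borel--Cantelli lemma, we can fix $\kappa$ so that both are almost surely finite. Thus the variables $F-T(0,x)$ are tight, and it suffices to prove
\begin{equation}\label{eq:var}
 \Var(F)\le C\sigma(n)^2.
\end{equation}

Let $Q$ be the probability measure that gives a path $\pi$ from $u$ to $v$ the mass $\varphi(u)w(\pi)\varphi(v-x)/Z$. By Jensen's inequality,
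\[
 \epsilon_0E_Q[\#\pi+d|\pi_0|]\le F+\log\sum_u\varphi(u)e^{\epsilon_0d|u|}G(u).
\]
The last sum has finite expectation, and hence
\begin{equation}\label{eq:range}
 \bigl\|E_Q[\#\pi+d|\pi_0|]\bigr\|_{L^2}\le Cn.
\end{equation}

\begin{lem}\label{lem:bypass}
Let $\Gamma$ be finite and $*$-connected, let $\cS:=\partial\Lambda(\Gamma)$, and let $I$ be the union of $\cS$ and the hull of $\Lambda(\Gamma)$. For $\epsilon\in\{0,\epsilon_0\}$,
\[
 E_Q\bigl[e^{\epsilon\#(\pi\cap\Gamma)}\bigr]\le\Bigl(1+e^{C\#\cS}\max_{u,v\in I}g_\epsilon(u,v)\Bigr)Q(\pi\cap\Gamma=\emptyset).
\]
\end{lem}
\begin{proof}
Paths that miss $I$ contribute at most $Q(\pi\cap\Gamma=\emptyset)$. Cut every other path at its first and last visits to $I$, say at $u$ and $v$. Let $J(u)$ and $J'(v)$ be the total weights of the possible initial and final pieces. These include the factors $\varphi$ but not the potentials at $u$ and $v$. The contribution of these paths is at most
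\[
 Z^{-1}\max_{u,v\in I}g_\epsilon(u,v)\sum_IJ\sum_IJ'.
\]
We always have $J(u)\ge\varphi(u)$. Equality holds for $u\in I\setminus\cS$, since all neighbors of such a site lie in $I$. By \eqref{eq:diam} it follows that $\sum_IJ\le e^{C\#\cS}\sum_\cS J$, and likewise for $J'$. Finally, any $u,v\in\cS$ are joined within $\cS$ by a path of weight at least $e^{-C\#\cS}$. Using these paths as middle pieces gives
\[
 Q(\pi\cap\Gamma=\emptyset)\ge Z^{-1}e^{-C\#\cS}\sum_\cS J\sum_\cS J'.\qedhere
\]
\end{proof}

\subsection{The influence of a site}
Realize $\omega(z)$ as a nondecreasing function of $U_z$, where the $U_z$ are independent and uniform on $(0,1)$. Fix $\kappa_0>0$ with $\P(\omega(0)\ge\kappa_0)>0$, and put
\begin{gather*}
 q_z:=Q(z\in\pi),\qquad\delta_z:=-\log(1-q_z),\\
 R_z:=\max\bigl\{\#\Lambda(\{z\}),\ \min\{\|y-z\|_1:\omega(y)\ge\kappa_0\},\ \log(1/U_z)\bigr\}.
\end{gather*}
For an integer $r\ge1$, the event $\{R_z>r\}$ depends only on the variables in $B(z,r)$ and has probability at most $Ce^{-cr}$.

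Suppose that $\omega(y)\ge\kappa_0$ and $\|y-v\|_1=r$. An excursion from $v$ visits $y$ with probability at least $(2d)^{-r}$, so $g_0(u,v)\le g_0(v,v)\le(2d)^r/(1-e^{-\kappa_0})$. Apply Lemma~\ref{lem:bypass} with $\Gamma=\{z\}$ and $\epsilon=0$, and use \eqref{eq:diam}. We obtain
\begin{equation}\label{eq:delta}
 \delta_z\le CR_z,\qquad\text{and hence}\qquad\delta_z\le(1+\delta_z)q_z\le CR_zq_z.
\end{equation}

\begin{lem}\label{lem:infl}
Let $b_z:=\E[q_zR_z^3]$. Then $\sum_zb_z\le Cn$. Moreover, for every $y\in\Z^d$ and integer $m\ge1$, the average of $b_z$ over $z\in B(y,m)$ is at most $Cm^{-1/2}$.
\end{lem}
\begin{proof}
Let $\Theta_r$ be the supremum, over finite connected sets $\Gamma\ni0$, of the proportion of sites of $\Gamma$ with $R_z>r$. Suppose that $\Theta_r>(4r+1)^du$, where $0<u\le1$. Then some $\Gamma$ contains $k\ge u\#\Gamma$ such sites at mutual distances greater than $2r$. A tour of a spanning tree orders them as $z_1,\dots,z_k$ with $\sum_i\|z_i-z_{i-1}\|_1\le2k/u$, where $z_0=0$. The number of such sequences is at most
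\[
 e^{2k}\Bigl(\sum_ze^{-u\|z\|_1}\Bigr)^k\le(Cu^{-d})^k.
\]
By independence, $\P(\Theta_r>(4r+1)^du)\le\sum_{k\ge1}(Cu^{-d}e^{-cr})^k$. Take $u=e^{-c'r}$ with $c'$ small. Since $\Theta_r\le1$, we get $\|\Theta_r\|_{L^2}\le Ce^{-cr}$. Now $R_z^3\le1+\sum_{r\ge1}7r^2\mathbf 1_{\{R_z>r\}}$. Joining $\pi$ to the origin by a shortest path, we find
\[
 \sum_zq_zR_z^3\le\Bigl(1+\sum_r7r^2\Theta_r\Bigr)E_Q[\#\pi+d|\pi_0|].
\]
The first claim follows from \eqref{eq:range} and the Cauchy--Schwarz inequality.

For the second, apply Lemma~\ref{lem:bypass} with $\Gamma=B(y,m)$ and $\epsilon=\epsilon_0$. Each site of $\cS$ is $*$-adjacent to $\Lambda(\{z\})$ for some $z$ with $|z-y|=m$, so $\E[\#\cS]\le Cm^{d-1}$. Also $\max_{u,v\in I}g_{\epsilon_0}(u,v)\le e^{\#\cS}\sum_ue^{-|u-y|}G(u)$. Taking logarithms and using Jensen's inequality gives $\sum_{z\in\Gamma}\E[q_z]\le Cm^{d-1}$. Since $b_z\le C\E[q_z]^{1/2}$, the claim follows.
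\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tight}]
For a function $f$ of finitely many fair bits, let $D_if$ be the change in $f$ when bit $i$ is flipped. Talagrand's inequality \cite[Theorem~1.5]{Tal} states that
\[
 \Var(f)\le C\sum_i\frac{\|D_if\|_{L^2}^2}{1+\log(\|D_if\|_{L^2}/\|D_if\|_{L^1})}.
\]
Splitting the sum according to whether the ratio of norms exceeds $\vartheta>1$ gives
\begin{equation}\label{eq:tal}
 \Var(f)\le\frac C{\log\vartheta}\sum_i\|D_if\|_{L^2}^2+C\vartheta^2\sum_i\|D_if\|_{L^1}^2.
\end{equation}
By martingale convergence, \eqref{eq:tal} extends to square integrable functions of countably many bits. We use the binary digits of the $U_z$, indexed by $(z,j)$ with $j\ge1$.

The variable $F+\delta_z$ does not depend on $U_z$, because it involves only paths that avoid $z$. So, with the other variables fixed, $\delta_z=\delta(U_z)$ is a nonnegative nonincreasing function of $U_z$. For $k=1,2$,
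\[
 \int_0^1|D_{z,j}F|^k\,dU_z\le2\int_0^{1-2^{-j}}\bigl(\delta(u)^k-\delta(u+2^{-j})^k\bigr)du\le2\int_0^{2^{-j}}\delta(u)^k\,du.
\]
Summing over $j$ and using \eqref{eq:delta}, we get $\sum_j\E[|D_{z,j}F|^k]\le C\E[\delta_z^k\log(1/U_z)]\le Cb_z$.

Let $m:=\lceil n^{1/4}\rceil$, and let $\bar F$ be the average of $F(\omega(\cdot+y))$ over $y\in B(0,m)$. The form of $\varphi$ gives $|F-\bar F|\le2\kappa m$. By convexity and Lemma~\ref{lem:infl},
\[
 \sum_{z,j}\|D_{z,j}\bar F\|_{L^2}^2\le Cn,\qquad
 \sum_{z}\Bigl(\sum_j\|D_{z,j}\bar F\|_{L^1}\Bigr)^2\le Cnm^{-1/2}.
\]
Now \eqref{eq:tal} with $\vartheta=2m^{1/8}$ yields $\Var(\bar F)\le C\sigma(n)^2$, and \eqref{eq:var} follows.
\end{proof}

\section{Deviations from the Lyapunov exponent}\label{sec:dev}

\begin{prop}\label{prop:dev}
Without any moment assumption, for all $x\in\Z^d$, $r\ge\max(|x|,1)$ and $s>0$,
\begin{gather}
 \|T(0,x)-\alpha(x)\|_\psi\le C\sigma(|x|),\label{eq:dev1}\\
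 \P(a(0,x)\le\alpha(x)-s)\le Ce^{-c\Psi(r,s)}.\label{eq:dev2}
\end{gather}
\end{prop}

Fix an integer $N\ge1$, and let $A\ge1$ be the least number such that
\[
 \|T(0,y)-\alpha(y)\|_\psi\le A\sigma(|y|)\qquad\text{for all }y\in B(0,N).
\]
It is finite by Lemma~\ref{lem:T}(1). We shall prove that $A\le A/2+C$. No constant in this section depends on $N$ or $A$.

\subsection{Coarse graining with convex cells}
Extend $T$ to $\R^d$ by $T(u,v):=T(\fl u,\fl v)$. Let $\alpha^*$ be the dual norm of $\alpha$. For $p\in\R^d$ with $\alpha^*(p)\le1$, put $T_p(u,v):=T(u,v)-p\cdot(v-u)$; this satisfies the triangle inequality. For $r\ge1$ define the convex bodies
\[
 \cD_r:=\{y\in\R^d:|y|\le r,\ \alpha(y)-p\cdot y\le A\sigma(r)\},\qquad\cB_r:=\cD_r-\cD_r.
\]
Then $[-c,c]^d\subset\cD_r\subset\cB_r$, and $\cD_r\subset\cD_{r'}\subset(r'/r)\cD_r$ for $r\le r'$. Call a set $r$-separated if differences of its distinct points lie outside $\cB_r$. By comparing volumes, a translate of $t\cB_r$ contains at most $(2t+1)^d$ points of such a set. All constants below are uniform in $p$.

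\begin{lem}\label{lem:chain}
Let $1\le\ell\le N/(2d+2)$. There is a deterministic $w\in\R^d$ with $|w|\le C\ell$ such that for every $z\in\R^d$,
\[
 \Xi(z):=\sup_{u\in z+\cB_\ell}\bigl(T_p(z-w,u)_++T_p(u,z+w)_+\bigr)
\]
satisfies $\|\Xi(z)\|_\psi\le CA\sigma(\ell)$.
\end{lem}
\begin{proof}
A convex body $\cD\subset\R^d$ with centroid $g$ satisfies Minkowski's inclusion $g-\cD\subset d(\cD-g)$. Hence $(d+1)g+\cD-\cD\subset(d+1)\cD$. Let $r_j:=2^{-j}\ell$ for $0\le j\le J$, where $1\le r_J<2$. We can thus choose vectors $g_j$ with
\[
 g_j+2\cB_{r_j}\subset(2d+2)\cD_{r_j}.
\]
Put $w_j:=\sum_{j\le i<J}g_i$ and $w:=w_0$. Let $\cN_0:=\{0\}$, and for $j\ge1$ let $\cN_j$ be a maximal $r_j$-separated subset of $\cB_\ell$. Then $\#\cN_j\le C2^{jd}$.

Given $u\in z+\cB_\ell$, choose $u_j\in\cN_j$ with $u-z-u_j\in\cB_{r_j}$. Travel from $z-w$ to $u$ through the points $z+u_j-w_j$, with $j$ increasing. Travel from $u$ to $z+w$ through the points $z+u_j+w_j$, with $j$ decreasing. A link between levels $j$ and $j+1$ has increment $g_j\pm(u_{j+1}-u_j)\in(2d+2)\cD_{r_j}$, which has length at most $N$. So its $T_p$-cost has $\psi$-norm at most $CA\sigma(r_j)$. As $u$ varies there are at most $C2^{2jd}$ such links. The links between $z+u_J$ and $u$ have length at most $4$, and after rounding there are at most $C2^{Jd}$ of them. Therefore, by \eqref{eq:sigma},
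\[
 \|\Xi(z)\|_\psi\le CA\sum_{j=0}^J(j+1)\sigma(r_j)\le CA\sigma(\ell).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:skeleton}
There are constants $m_0\ge2$ and $C_2$ with the following property. Let $m\ge m_0$, let $L$ be an integer with $m^2\le L\le N/2$, and put
\[
 b:=A\sigma(L/m)+\max_{y\in B(0,2L)}\|T(0,y)-h(y)\|_\psi,\qquad\eta:=C_2b\log m.
\]
Suppose that $\alpha^*(p)\le1$ and
\begin{equation}\label{eq:gap}
 h(y)-p\cdot y\ge\eta\qquad\text{for all $y\in\Z^d$ with }L/2\le|y|\le2L.
\end{equation}
Then, with $\lambda=c/b$, we have $\E[e^{\lambda(p\cdot x-a(0,x))}]\le Cm^d2^{-|x|/L}$ for all $x\in\Z^d$.
\end{lem}
\begin{proof}
\emph{Step 1: skeletons.} Consider a trajectory from $0$ that hits $x$, and set $y_0:=x$. As long as $|y_i|>L$, let $y_{i+1}$ be the first site of $B(y_i,L)$ that it visits. The times $H(y_i)$ strictly decrease, so we reach a site $y_k$ with $|y_k|\le L$. Put $y_{k+1}:=0$. Then $|y_{i+1}-y_i|=L$ for $i<k$, so $k\ge|x|/L-1$. For $i<j\le k$ we have $H(y_j)\le H(y_{i+1})$, and therefore $|y_i-y_j|\ge L$. Call any sequence with these distance properties a skeleton. By the strong Markov property,
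\begin{equation}\label{eq:skel}
 e(0,x)\le\sum_{\text{skeletons}}\ \prod_{i=0}^ke(y_{i+1},y_i).
\end{equation}

\emph{Step 2: one pair of cells.} Let $\ell:=L/m$, and take $w$ and $\Xi$ from Lemma~\ref{lem:chain}. Fix a maximal $\ell$-separated set of centers in $\R^d$. Assign to each site $u$ a center $\zeta(u)$ with $u\in\zeta(u)+\cB_\ell$. For centers $z,z'$ and a large constant $C'$, put
\[
 W(z,z'):=\sum_{u,v}e^{p\cdot(v-u)}\bigl(e_{B(u,C'L)}(u,v)+\esc(u,C'L)\bigr),
\]
where the sum is over sites with $\zeta(u)=z$, $\zeta(v)=z'$ and $|v-u|\le L$. We consider only pairs $(z,z')$ for which this sum is nonempty. Call the pair long if some term has $|v-u|=L$. Let
\[
 y:=\fl{z'+w}-\fl{z-w},\qquad f(z,z'):=h(y)-p\cdot y.
\]
If $m_0$ is large, then $|y-(v-u)|\le C\ell\le L/2$ for every term. Hence $|y|\le2L$ and $0\le f\le CL$. For long pairs, \eqref{eq:gap} gives $f\ge\eta$.

By Lemma~\ref{lem:T}(2) and the triangle inequality for $T_p$,
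\begin{align*}
 a(u,v)-p\cdot(v-u)\ge{}&f(z,z')-|T(z-w,z'+w)-h(y)|\\
 &-\Xi(z)-\Xi(z')-C(\rho_u+\rho_v).
\end{align*}
There are at most $CL^{2d}$ terms in $W$, and $\log L\le Cb$ because $\ell\ge\sqrt L$. By \eqref{eq:esc}, we can fix $C'$ so that the escape terms contribute at most $1$ to $\E[e^fW]$. It follows that $\|(f+\log W)_+\|_\psi\le Cb$.

\emph{Step 3: summation.} For a skeleton put $z_i:=\zeta(y_i)$. The points $z_0,\dots,z_k$ are at mutual distances at least $L/2$. So each site influences at most $\Delta$ of the variables $W(z_{i+1},z_i)$, where $\Delta$ is a constant. Choose $\lambda=c/b\le1$ so that $\E[W^{\lambda\Delta}]^{1/\Delta}\le2e^{-\lambda f}$ for every pair. Group the terms of \eqref{eq:skel} by their centers. Then \eqref{eq:esc}, subadditivity of $t\mapsto t^\lambda$ and \eqref{eq:finner} give
\begin{equation}\label{eq:frac}
 \E\bigl[e^{\lambda(p\cdot x-a(0,x))}\bigr]\le\sum_{k\ge|x|/L-1}\ \sum_{(z_i)}\ \prod_{i=0}^k2e^{-\lambda f(z_{i+1},z_i)}.
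\end{equation}
Here $z_{k+1}=\zeta(0)$, and the pairs with $i<k$ are long.

Fix $z$ and $j\ge1$. Since $h\ge\alpha$ and $b\le CA\sigma(L)\le CmA\sigma(\ell)$, the inequality $f(z,z')\le jb$ forces $y\in Cjm\cD_\ell$. It therefore holds for at most $(Cjm)^d$ centers $z'$. Consequently $\sum_{z'}e^{-\lambda f(z,z')/2}\le Cm^d$, and
\[
 \sum_{z':\,(z,z')\text{ long}}2e^{-\lambda f(z,z')}\le Cm^de^{-\lambda\eta/2}\le\frac12
\]
if $C_2$ is large. Summing \eqref{eq:frac} successively over $z_0,z_1,\dots,z_k$ and then over $k$ proves the lemma.
\end{proof}

\begin{cor}\label{cor:tail}
For all integers $1\le L\le N/2$, all $x\in\Z^d$ and $t\ge0$,
\[
 \P\bigl(a(0,x)<\alpha(x)-CA\sigma(L)(|x|/L+t)\bigr)\le Ce^{-t}.
\]
The same holds with $T(0,x)$ in place of $a(0,x)$.
\end{cor}
\begin{proof}
Let $\delta:=C'A\sigma(L)/L$ with $C'$ large. If $L<m_0^2$ or $\delta>1$, the event is empty for large $C$, because $a\ge0$. Otherwise choose $p_0$ with $\alpha^*(p_0)=1$ and $p_0\cdot x=\alpha(x)$. Take $p:=(1-\delta)p_0$ and $m:=m_0$. Then $b,\eta\le CA\sigma(L)$ and $h(y)-p\cdot y\ge\delta\alpha(y)$, so \eqref{eq:gap} holds. Lemma~\ref{lem:skeleton} and Markov's inequality give the claim for $a$.

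Outside an event of probability $Ce^{-t}$, we have $T(0,x)=a(u,v)$ for some $u\in B(0,Ct)$ and $v\in B(x,Ct)$. Apply the first claim to these pairs with $2t$ in place of $t$, and take a union bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dev}}
We improve the constant $A$ first for the random part and then for the mean.

\begin{lem}\label{lem:random}
For every $\epsilon>0$ there is $C_\epsilon$ such that $\|T(0,x)-h(x)\|_\psi\le(\epsilon A+C_\epsilon)\sigma(|x|)$ for all $x\in B(0,N)$.
\end{lem}
\begin{proof}
Fix an integer $M\ge4$, and let $n:=|x|$, $L:=\lceil n/M\rceil$ and $X:=T(0,x)-\alpha(x)$. By Lemma~\ref{lem:T}(1), we may assume that $n$ is large in terms of $M$. We claim that, with $C$ independent of $M$,
\begin{equation}\label{eq:twosided}
 \P\bigl(|X|>CA\sigma(L)(M+t)\bigr)\le Ce^{-t},\qquad t\ge0.
\end{equation}
The lower tail is Corollary~\ref{cor:tail}. For the upper tail put $x_i:=\fl{ix/M}$ and $T_i:=T(x_i,x_{i+1})$. Let $T_i'$ be the same cost after the potential outside $B(x_i,(C'+1)L)$ has been resampled, independently for each $i$.

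If $C'$ is a large constant, the following hold in both potentials with probability at least $1-Ce^{-cL}$: we have $\rho_{x_i},\rho_{x_{i+1}}\le L$; the cost in question is at most $C_1L$; and $\esc(u,C'L)\le e^{-C_1L}/2$ for all $u\in B(x_i,L)$. On this event the starred endpoints agree, and \eqref{eq:esc} gives $|T_i-T_i'|\le\log2$. Each variable influences a bounded number of the $T_i'$, and $\sum_i\alpha(x_{i+1}-x_i)\le\alpha(x)+CM$. Hence \eqref{eq:finner2} gives
\[
 \P\bigl(X>CA\sigma(L)(M+t)\bigr)\le e^{-t}+CMe^{-cL}.
\]
Since $n$ is large, this proves \eqref{eq:twosided} for $t\le n/\sigma(L)$. For larger $t$, use Lemma~\ref{lem:T}(1).

Let $\tilde X$ be $X$ minus a median. After enlarging $C$, \eqref{eq:twosided} holds for $\tilde X$ too. By Proposition~\ref{prop:tight} there is $C_M$ with $\P(|\tilde X|>C_M\sigma(n))\le e^{-M}$. Put $b:=CA\sigma(L)+C_M\sigma(n)$. Then $\P(|\tilde X|>bu)\le Ce^{-u/2}$ for all $u\ge1$: use the choice of $C_M$ if $u\le2M$, and \eqref{eq:twosided} if $u>2M$. Thus
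\[
 \|X-\E X\|_\psi\le Cb\le C(M^{-1/4}A+C_M)\sigma(n),
\]
and it remains to choose $M$ large.
\end{proof}

\begin{lem}\label{lem:mean}
For every $\epsilon>0$ there is $C_\epsilon$ such that $h(x)-\alpha(x)\le(\epsilon A+C_\epsilon)\sigma(|x|)$ for all $x\in B(0,N)$.
\end{lem}
\begin{proof}
Fix $M\ge4(d+1)$ and $m\ge m_0$. We may assume that $n:=|x|$ is large in terms of both. Let $L:=\lceil n/M\rceil$, and let $\eta$ be as in Lemma~\ref{lem:skeleton}. We claim that
\begin{equation}\label{eq:mean}
 h(x)-\alpha(x)\le CM\eta+CA\sigma(L).
\end{equation}

Condition \eqref{eq:gap} fails for every $p$ with $\alpha^*(p)=1$. Otherwise Lemma~\ref{lem:skeleton} and Theorem~\ref{thm:lln} would give $\alpha(y)-p\cdot y\ge|y|(\log2)/(\lambda L)$ on $\Z^d$, hence on $\R^d$, which means $\alpha^*(p)<1$. Recall that $p\cdot y\le\alpha(y)\le h(y)$. So for every such $p$ the set
\[
 \mathcal G:=\{y\in\Z^d:L/2\le|y|\le2L,\ h(y)\le\alpha(y)+\eta\}
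\]
contains a point with $p\cdot y\ge\alpha(y)-\eta\ge(1-\delta)\alpha(y)$, where $\delta:=C\eta/L$.

If $\delta\ge1/2$, then \eqref{eq:mean} follows from $h(x)\le Cn$. Otherwise, by the separation theorem, the convex hull of $\{y/\alpha(y):y\in\mathcal G\}$ contains the $\alpha$-ball of radius $1-\delta$. By Carath\'eodory's theorem, $x=\sum_{i=0}^dt_iy_i$ with $y_i\in\mathcal G$, $t_i\ge0$ and
\[
 \sum_it_i\alpha(y_i)=\frac{\alpha(x)}{1-\delta}\le\alpha(x)+CM\eta.
\]
In particular $\sum_it_i\le CM$. The lattice point $y':=x-\sum_i\fl{t_i}y_i$ has $|y'|\le2(d+1)L\le N$. Thus $h(y')\le\sum_i(t_i-\fl{t_i})\alpha(y_i)+CA\sigma(L)$. Since $h(x)\le\sum_i\fl{t_i}h(y_i)+h(y')$, we obtain \eqref{eq:mean}.

Now bound $\eta$ by Lemma~\ref{lem:random} with a parameter $\epsilon'$. By \eqref{eq:sigma}, the right side of \eqref{eq:mean} is at most
\[
 C\bigl\{M(m^{-1/4}+\epsilon')\log m+M^{-1/4}\bigr\}A\sigma(n)+C_{M,m,\epsilon'}\sigma(n).
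\]
Choose first $M$ large, then $m$ large, and then $\epsilon'$ small.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:dev}]
The last two lemmata, with $\epsilon$ small, give $A\le A/2+C$. So $A\le C$ for every $N$, which is \eqref{eq:dev1}. Corollary~\ref{cor:tail} now holds for all $L\ge1$ with $A$ replaced by a constant. Lemma~\ref{lem:psi} then gives \eqref{eq:dev2} for $s\le\alpha(x)$. For larger $s$ the probability is zero.
\end{proof}

\section{The concentration for the upper tail}\label{sec:up}

\subsection{Restricted travel costs}
In this subsection and the next we assume $(\mathrm E_1)$.

\begin{lem}\label{lem:two}
For $r\ge\max(|x|,1)$ and $0<s\le r$, we have $\P(|a(0,x)-\alpha(x)|\ge s)\le Ce^{-c\Psi(r,s)}$.
\end{lem}
\begin{proof}
By \eqref{eq:dev2}, only the upper tail is needed. Let $u,v\in\Z^d$ with $|v-u|\le L$, and let $V:=B(u,C'L)$ with $C'$ large. By \eqref{eq:path} and $(\mathrm E_1)$, we have $\P(a_V(u,v)\ge t)\le e^{-ct}$ for $t\ge CL$, with constants independent of $C'$. Together with \eqref{eq:esc}, this shows that $a_V(u,v)\le a(u,v)+\log2$ outside an event of probability $Ce^{-cL}$. These two bounds imply $\|a_V(u,v)-a(u,v)\|_\psi\le C$. By Lemma~\ref{lem:T}(4) and \eqref{eq:dev1},
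\[
 \|a_V(u,v)-\alpha(v-u)\|_\psi\le C\sigma(L).
\]
Cut the segment from $0$ to $x$ into $\lceil|x|/L\rceil$ equal pieces and round their endpoints. The corresponding boxes $V$ have bounded overlap. So \eqref{eq:finner2} gives $\P(a(0,x)-\alpha(x)>C\sigma(L)(r/L+t))\le Ce^{-t}$ for every integer $L\ge1$, and Lemma~\ref{lem:psi} applies.
\end{proof}

For $u,v\in\R^d$, $L\ge1$ and a constant $D\ge1$, let
\[
 \cE_L(u,v):=\{z\in\Z^d:\alpha(z-u)+\alpha(v-z)\le\alpha(v-u)+4D\sqrt L\}.
\]

\begin{lem}\label{lem:confine}
One can fix $D$ so that for all $L\ge1$ and $u,v\in\Z^d$ with $|v-u|\le3L$,
\[
 \xi_L(u,v):=\bigl(a_{\cE_L(u,v)}(u,v)-\alpha(v-u)\bigr)_+
\]
satisfies $\|\xi_L(u,v)\|_\psi\le C\sqrt L$.
\end{lem}
\begin{proof}
Until $D$ is fixed, constants do not depend on it. Let $k\le\sqrt L$ be a positive integer, and put $u_i:=u+i(v-u)/k$. The sets $\cE^i:=\cE_L(u_i,u_{i+1})$, $0\le i<k$, are contained in $\cE_L(u,v)$. Each of them, together with its neighbors, has diameter at most $r:=CDL/k$. With $s:=D\sqrt L\le r$,
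\[
 \Psi(r,s)\ge cDk\log(2+\sqrt L/k)\ge cD(k+\log L).
\]
The last step uses that $k\log(2+\sqrt L/k)$ increases in $k$. Consider the event that, for every $i$, all $z,z'$ in or adjacent to $\cE^i$ satisfy $|a(z,z')-\alpha(z'-z)|<s$. By Lemma~\ref{lem:two}, it fails with probability at most
\[
 Ck(CDL)^{2d}e^{-cD(k+\log L)}\le e^{-k},
\]
provided that $D$ is large.

On this event, $e(\fl{u_i},\fl{u_{i+1}})\ge\exp\{-\alpha(v-u)/k-s-C\}$. Decompose the trajectories that leave $\cE^i$ according to their exit site $z$. They contribute at most
\[
 \sum_ze(\fl{u_i},z)e(z,\fl{u_{i+1}})\le(CDL)^d\exp\{-\alpha(v-u)/k-2s+C\}.
\]
For large $D$ this is at most half of the total. Summing the restricted costs over $i$ gives $\xi_L(u,v)\le k(s+C)$. Hence
\[
 \P\bigl(\xi_L(u,v)>2Dk\sqrt L\bigr)\le e^{-k},\qquad1\le k\le\sqrt L.
\]
Finally, for large $D$ the set $\cE_L(u,v)$ contains a path from $u$ to $v$ with at most $CL$ steps. By \eqref{eq:path}, $\P(\xi_L(u,v)\ge t)\le e^{-ct}$ for $t\ge CL$. The two tail bounds prove the lemma.
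\end{proof}

\subsection{Averaging over a random route}
Let $n:=|x|\ge1$. For a sufficiently large constant $C_3$, put
\[
 Y_M:=\sum_{|z|\le C_3M}(1+|z|)^{1-d}\bigl(\omega(z)+\omega(x+z)\bigr).
\]
The next proposition separates the bulk from the potential near the endpoints.

\begin{prop}\label{prop:route}
For every integer $1\le M\le n/3$, with probability at least $1-e^{-M^d}$,
\begin{equation}\label{eq:route}
 a(0,x)\le\alpha(x)+C\sqrt{Mn}+CY_M.
\end{equation}
Moreover, $a(0,x)\le Cn+CY_n$ always holds.
\end{prop}
\begin{proof}
\emph{Step 1: the route.} Let $\nu:=x/n$. For $\ell\ge1$ define
\begin{gather*}
 \phi_\ell(y):=\alpha(\ell\nu+y)+\alpha(\ell\nu-y)-2\ell\alpha(\nu),\\
 \cM_\ell:=\{y\in\R^d:|y|\le\ell,\ \phi_\ell(y)\le\sqrt\ell\}.
\end{gather*}
The function $\phi_\ell$ is convex and even, and it vanishes at $0$. So $\cM_\ell$ is a symmetric convex body, and it contains $[-c,c]^d$. Since $\phi_{2\ell}\le\phi_\ell$ and $\phi_{2\ell}(2y)=2\phi_\ell(y)$,
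\begin{equation}\label{eq:nest}
 \cM_\ell\subset\cM_{2\ell}\subset2\cM_\ell.
\end{equation}
Let $J\ge1$ be the largest integer with $\ell_0:=n/(3M(2^J-1))\ge1$. Then $\ell_0\le3$. Put $\ell_i:=2^{\min(i,2J-i)}\ell_0$ for $0\le i\le2J$, so that
\begin{equation}\label{eq:sums}
 \sum_{i<2J}M\ell_i=n,\qquad\sum_{i<2J}M\sqrt{\ell_i}\le C\sqrt{Mn}.
\end{equation}
On an auxiliary probability space, take independent vectors $Z_i$ uniform on $(M/3)\cM_{\ell_i}$. Set $W_i:=M(\ell_0+\dots+\ell_{i-1})\nu+Z_i$, so that $W_0=Z_0$ and $W_{2J}=x+Z_{2J}$. The route visits $0,W_0,\dots,W_{2J},x$ in this order. Its $i$-th stage is the segment from $W_i$ to $W_{i+1}$, cut into $M$ equal steps. Each step has the form
\[
 u\longrightarrow v=u+\ell_i\nu+y_i,\qquad y_i:=(Z_{i+1}-Z_i)/M,
\]
and $y_i\in\cM_{\ell_i}$ by \eqref{eq:nest}. Its cost satisfies
\[
 a(\fl u,\fl v)\le\alpha(\ell_i\nu+y_i)+C+\xi_{\ell_i}(\fl u,\fl v).
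\]
The law of $y_i$ is symmetric, so the mean of $\alpha(\ell_i\nu+y_i)$ is at most $\ell_i\alpha(\nu)+\sqrt{\ell_i}/2$. Apply the triangle inequality along the route and average over the $Z_i$, keeping $\omega$ fixed. By \eqref{eq:sums},
\begin{equation}\label{eq:avg}
 a(0,x)\le\alpha(x)+C\sqrt{Mn}+\sum_{i<2J}X_i+X_{\rm end}.
\end{equation}
Here $X_{\rm end}$ is the average of $a(0,\fl{W_0})+a(\fl{W_{2J}},x)$. The variable $X_i$ is a finite linear combination of variables $\xi_{\ell_i}$, with deterministic nonnegative coefficients that sum to $M$.

\emph{Step 2: the bulk.} Consider a step $u\to v$ of stage $i$, and write $\ell=\ell_i$. If $z\in\cE_\ell(\fl u,\fl v)$, then $z':=z-u-\ell\nu$ satisfies $|z'|\le C\ell$ and
\begin{align*}
 \phi_\ell(z')&\le\alpha(z-u)+\alpha(v-z)+\alpha(\ell\nu-y_i)-2\ell\alpha(\nu)\\
 &\le\phi_\ell(y_i)+C\sqrt\ell\le C\sqrt\ell.
\end{align*}
By convexity $z'\in C\cM_\ell$. Also $\ell\nu\in\cM_\ell$. Hence $\xi_\ell(\fl u,\fl v)$ can depend on $\omega(z)$ only if $u\in z+C\cM_\ell$.

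The point $u$ is a fixed vector plus a convex combination of $Z_i$ and $Z_{i+1}$. Condition on the one with the smaller coefficient. By \eqref{eq:nest}, $u$ is then uniform on a set of volume at least that of $(M/12)\cM_\ell$. So $u\in z+C\cM_\ell$ has probability at most $CM^{-d}$. Summing over the $M$ steps, we see that \eqref{eq:finner2} applies to $X_i$ with $\Delta=CM^{1-d}$. By Lemma~\ref{lem:confine},
\[
 \E\Bigl[\exp\Bigl\{cM^d\frac{X_i}{M\sqrt{\ell_i}}\Bigr\}\Bigr]\le e^{CM^d}.
\]
By convexity the same bound holds for the weighted average $\sum_iX_i/\sum_iM\sqrt{\ell_i}$. Markov's inequality and \eqref{eq:sums} give $\P(\sum_iX_i>C\sqrt{Mn})\le e^{-M^d}$.

\emph{Step 3: the endpoints.} Join $0$ to $\fl{Z_0}$ by a self-avoiding path within bounded distance of the segment $[0,Z_0]$. The vector $Z_0$ lies in $[-M,M]^d$ and has density at most $CM^{-d}$. So the path stays in $B(0,C_3M)$ and visits a given site $z$ with probability at most $C(1+|z|)^{1-d}$. The same holds near $x$. By \eqref{eq:path}, $X_{\rm end}\le CM+CY_M$, and \eqref{eq:route} follows from \eqref{eq:avg}.

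For the last assertion, apply Step~3 to the route $0,Z,x$, where $Z$ is uniform on $[-n,n]^d$.
\end{proof}

\begin{lem}\label{lem:Y}
If $\beta\ge1$ and $(\mathrm E_\beta)$ holds, then $\P(Y_M\ge CM+s)\le2\exp\{-cs^\beta/v_\beta(M)\}$ for all $M\ge1$ and $s\ge0$.
\end{lem}
\begin{proof}
It suffices to treat $Y:=\sum_{|z|\le C_3M}f_z\omega(z)$, where $f_z:=(1+|z|)^{1-d}$. Note that $f_z\le1$ and $\sum f_z\le CM$. For $\beta=1$, use Markov's inequality and the bound $\log\E[e^{\lambda\omega(0)}]\le C\lambda$ for $0\le\lambda\le\gamma$.

For $\beta>1$, put $\beta':=\beta/(\beta-1)$. Young's inequality gives $\log\E[e^{\lambda\omega(0)}]\le C(\lambda+\lambda^{\beta'})$ for all $\lambda\ge0$. Hence
\[
 \P(Y\ge CM+s)\le\inf_{\lambda\ge0}\exp\Bigl\{-\lambda s+C\lambda^{\beta'}\sum f_z^{\beta'}\Bigr\}\le\exp\Bigl\{-cs^\beta\Bigl(\sum f_z^{\beta'}\Bigr)^{1-\beta}\Bigr\}.
\]
Finally, $(\sum f_z^{\beta'})^{\beta-1}\le C(\sum_{1\le r\le CM}r^{-(d-1)/(\beta-1)})^{\beta-1}\le Cv_\beta(M)$.
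\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fine} and \ref{thm:upper}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fine}]
Part (1) follows from \eqref{eq:dev1} and Lemma~\ref{lem:T}(4). Part (2) is contained in Lemma~\ref{lem:two}. For (3), let $M:=\fl{c_0s^2/n}$ with $c_0$ a small constant. If $M=0$, the bound is trivial. Otherwise $M\le c_0s\le n/3$ and $\sqrt{Mn}\le\sqrt{c_0}\,s$. Proposition~\ref{prop:route} and Lemma~\ref{lem:Y} give
\[
 \P(a(0,x)\ge\alpha(x)+s)\le e^{-M^d}+2\exp\{-cs^\beta/v_\beta(M)\},
\]
and $v_\beta(M)\le v_\beta(s)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Assume (ii). Since $\E[a(0,x)]\ge\alpha(x)$, it is enough to bound $\P(a(0,x)\ge\alpha(x)+s)$ for $s=t\sqrt n$ and $t\ge1$. If $\beta\le1$, then \eqref{eq:dev1} and Lemma~\ref{lem:T}(4) bound it by $Ce^{-ct}+Ce^{-cs^\beta}\le Ce^{-ct^\beta}$.

If $1<\beta\le2d$, then $v_\beta(n)\le Cn^{\beta/2}$. Therefore
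\[
 s^{2d}/n^d=t^{2d}\ge t^\beta\qquad\text{and}\qquad s^\beta/v_\beta(n)\ge ct^\beta.
\]
For $s\le n$ the claim now follows from Theorem~\ref{thm:fine}(3). For $s\ge C'n$, with $C'$ large, it follows from $a(0,x)\le Cn+CY_n$ and Lemma~\ref{lem:Y}. For $n<s<C'n$, use the bound at $s=n$ and decrease $c$.

Conversely, assume (i). Fix one large $x$. Since $a(0,x)\ge\omega(0)$, \eqref{eq:upper} implies $(\mathrm E_\beta)$. It remains to show that $\beta\le2d$.

Write $a^\mu$ for the travel cost in the constant potential $\mu$. Take $\mu:=\E[\omega(0)]>0$. Jensen's inequality, under the weighted path measure of this constant potential, bounds $a(0,x)-a^\mu(0,x)$ by the mean of $\sum_{k<H(x)}(\omega(S_k)-\mu)$. Hence $\E[a(0,x)]\le a^\mu(0,x)$. As $\omega(0)$ is not constant, there is $\mu'>\mu$ with $\P(\omega(0)\ge\mu')>0$. Since $H(x)\ge n$,
\[
 \E[a(0,x)]+(\mu'-\mu)n\le a^{\mu'}(0,x)\le Cn.
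\]
Suppose that $\omega\ge\mu'$ on $B(0,C'n)$, with $C'$ large. Then \eqref{eq:esc} gives
\[
 e(0,x)\le e^{-a^{\mu'}(0,x)}+e^{-\mu'C'n}\le2e^{-a^{\mu'}(0,x)}.
\]
Thus $\P(a(0,x)-\E[a(0,x)]\ge cn)\ge e^{-Cn^d}$ for large $n$. Comparing this with \eqref{eq:upper} at $t=c\sqrt n$ gives $\beta/2\le d$.
\end{proof}

\section{The Gaussian concentration for the lower tail}\label{sec:low}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Inequality \eqref{eq:lower} is \eqref{eq:dev2} with $r=n=|x|$.

(1) By Theorem~\ref{thm:fine}(1), $\E[a(0,x)]\le\alpha(x)+C'\sigma(n)$. If $s\ge2C'\sigma(n)$, apply \eqref{eq:lower} with $s/2$ and use $\Psi(n,s/2)\ge\Psi(n,s)/4$. For smaller $s$, $\Psi(n,s)$ is bounded by a constant, and it suffices to enlarge $C$.

(2) Since $\Psi(n,t\sqrt n)\ge t^2\log2$, part (1) gives the claim when $t$ exceeds some constant. Theorem~\ref{thm:fine}(1) gives $\Var(a(0,x))\le Cn$. So Cantelli's inequality bounds the probability by $(1+ct^2)^{-1}$, which suffices for the remaining $t$.

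(3) Let $\mu$ be the essential infimum of $\omega(0)$. Then $\theta':=\E[e^{-(\omega(0)-\mu)}]<1$. The walk visits at least $|y|$ sites before hitting $y$, so
\[
 \E[e(0,y)]\le(\theta')^{|y|}e^{-a^\mu(0,y)}.
\]
By Markov's inequality and Theorem~\ref{thm:lln}, we can fix $y$ far along a coordinate axis with $a^\mu(0,y)\le\alpha(y)-2$. By monotone convergence there are a finite set $V$ and a number $\mu'>\mu$ such that the restricted cost in the constant potential $\mu'$ satisfies $a_V^{\mu'}(0,y)\le\alpha(y)-1$.

With probability at least $e^{-Cj}$, we have $\omega\le\mu'$ on $\bigcup_{0\le i<j}(V+iy)$. On this event the triangle inequality gives $a(0,jy)\le\alpha(jy)-j$. A bound as in (3), taken at $x=jy$ and $t=(j/|y|)^{1/2}$, would therefore give $e^{-Cj}\le Ce^{-cj^{\beta/2}}$ for all large $j$. This is impossible for $\beta>2$.
\end{proof}

\end{document}
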